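# On the frequency information retained by normalized random measures in species prediction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Priors outside the Gibbs class are valued because their predictions of new species respond to the observed frequencies. We ask how much of the frequency vector these predictions retain. For homogeneous normalized random measures whose Lévy density near the origin is a power times a smooth positive function, we prove a dichotomy. Either the prior is of generalized gamma type and retains at most the number of species, or its predictive laws determine how many species were seen $r$ times, for every $r$ above a constant that does not depend on the sample size. The generalized Dirichlet process with $\gamma\ne1$ retains all the frequencies. Some other superpositions of gamma processes do not: for each integer $c\ge3$ we give one that treats the frequencies $r$ and $c-r$ alike, and we identify exactly what it retains. Finally, with no smoothness assumption, the Dirichlet process is the only homogeneous normalized random measure that predicts identically after $n$ distinct species and after $n$ copies of one species if and only if $2\le n\le13$.

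*Key words:* Bayesian non-parametrics, generalized Dirichlet process, generalized gamma convolutions, Gibbs-type priors, predictive sufficiency, species sampling

## 1. Introduction

Consider exchangeable observations $(X_n)_{n\ge1}$ directed by an almost surely discrete random probability measure $\tilde P$. A sample of size $n$ contains $K_n=k$ species, with frequencies $\mathbf n=(n_1,\dots,n_k)$. Species sampling inference rests on the conditional law of $K_m^{(n)}=K_{n+m}-K_n$, the number of new species in $m$ further draws. The estimated sample coverage and the discovery probabilities are functionals of these laws.

Priors are commonly classified by what the probability of a new species depends on (De Blasi *et al.*, 2015; see also Bacallado *et al.*, 2017). It depends on $n$ alone for the Dirichlet process, and on $(n,k)$ for the Gibbs-type priors of Gnedin & Pitman (2005). All other priors form a third class, described as using all the information in the sample. Among homogeneous normalized random measures with independent increments (NRMIs; Regazzini *et al.*, 2003), only the normalized generalized gamma processes are of Gibbs type (Lijoi *et al.*, 2008). The standard member of the third class is the generalized Dirichlet process; see Lijoi *et al.* (2026) for a recent review.

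Favaro *et al.* (2011) computed the law of $K_m^{(n)}$ for that process. They inferred from the absence of Gibbs structure that its predictions involve all the frequencies. They illustrated the gain on two extreme samples, $n$ distinct species and a single species, which the Dirichlet process cannot tell apart.

The absence of Gibbs structure shows only that *some* two samples with the same $(n,k)$ lead to different predictions. This study asks *which* samples lead to different predictions, that is, what the minimal sufficient statistic for predicting new species is. We know of no earlier determination of it for a non-Gibbs NRMI.

Our main result is that an NRMI which is smooth at the origin and not of Gibbs type can lose information only about finitely many low frequencies. The generalized Dirichlet process loses none. This is not a consequence of being non-Gibbs: another superposition of gamma processes gives exactly the same predictions after $(4,2,2,2)$ as after $(3,3,3,1)$.

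Section 2 reduces equality of predictions to an identity between derivatives of the Laplace exponent. Section 3 contains the results for non-Gibbs priors, and section 4 illustrates them. Proofs are in the Appendix.

## 2. Predictively equivalent samples

Throughout, $\tilde P$ is a homogeneous NRMI. It is obtained by normalizing a driftless completely random measure with intensity $\rho(\mathrm ds)P_0(\mathrm dx)$, where $P_0$ is a non-atomic probability measure, $\int(1\wedge s)\rho(\mathrm ds)<\infty$ and $\rho(0,\infty)=\infty$. For $u>0$ and $r\ge1$, put

$$\psi(u)=\int_0^\infty(1-e^{-us})\rho(\mathrm ds),\qquad \tau_r(u)=\int_0^\infty s^re^{-us}\rho(\mathrm ds),$$

so that $\tau_1=\psi'$ and $\tau_{r+1}=-\tau_r'$. The exchangeable partition probability function is

$$p(\mathbf n)=\frac1{\Gamma(n)}\int_0^\infty u^{n-1}e^{-\psi(u)}\prod_{j=1}^k\tau_{n_j}(u)\,\mathrm du\tag{1}$$

(Pitman, 2003; James *et al.*, 2009). Frequency vectors are identified up to order. We write $M_r(\mathbf n)$ for the number of entries equal to $r$, and $(x)_j=x(x+1)\cdots(x+j-1)$.

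**Definition 1.** *Two frequency vectors with the same total $n$ are equivalent, written $\mathbf n\sim\mathbf n'$, if for every $m\ge1$ the conditional law of $K_m^{(n)}$ is the same given either of them. The prior is separating if, for every $n$, distinct vectors are never equivalent.*

The equivalence class of $\mathbf n$ is the minimal sufficient statistic mentioned above. It has the following description.

**Proposition 1.** *Let $\mathbf n$ and $\mathbf n'$ have the same total, and set $d_r=M_r(\mathbf n)-M_r(\mathbf n')$. Then $\mathbf n\sim\mathbf n'$ if and only if*

$$\prod_{r\ge1}\tau_r(u)^{d_r}\quad\text{is constant in }u>0.\tag{2}$$

Note that $\sum_r rd_r=0$, and that (2) is unaffected when $\rho$ is multiplied by a constant.

*Example 1.* The normalized generalized gamma process has $\rho(\mathrm ds)=as^{-1-\sigma}e^{-bs}\mathrm ds$ with $\sigma\in[0,1)$. We include the Dirichlet case $\sigma=0$ and the stable case $b=0$. Here $\tau_r(u)=a\Gamma(r-\sigma)(u+b)^{\sigma-r}$, so the product in (2) is proportional to $(u+b)^{\sigma(k-k')}$. For $\sigma=0$, all samples of a given size are equivalent. For $\sigma>0$, the classes are indexed by $k$. Conversely, $(2)\sim(1,1)$ says that $1/\tau_1$ is affine, which forces the gamma Lévy measure and hence the Dirichlet process.

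## 3. What NRMIs without Gibbs structure retain

The main result needs a condition on the small jumps only.

**Definition 2.** *An NRMI is smooth, with index $\sigma\in[0,1)$, if $\rho(\mathrm ds)=s^{-1-\sigma}h(s)\,\mathrm ds$ on some interval $(0,s_0)$, where $h\in C^\infty[0,s_0)$ and $h(0)>0$.*

This covers the generalized Dirichlet process and the normalized generalized gamma, beta, stable-beta and truncated stable processes. It also covers every superposition of gamma processes with bounded rates and finite total shape.

**Proposition 2.** *Let $\tilde P$ be smooth with index $\sigma$, and suppose that it is not a normalized generalized gamma process.*

*(i) There is $R<\infty$, depending only on $\rho$, such that at every sample size $\mathbf n\sim\mathbf n'$ implies $M_r(\mathbf n)=M_r(\mathbf n')$ for all $r>R$.*

*(ii) There is an integer $q\ge2$, depending only on $\rho$, such that $\mathbf n\sim\mathbf n'$ implies*

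$$\sigma k=\sigma k'\qquad\text{and}\qquad\sum_j(n_j-\sigma)_q=\sum_j(n'_j-\sigma)_q.$$

*(iii) $\tilde P$ is separating unless $\rho(\mathrm ds)=s^{-1-\sigma}h(s)\,\mathrm ds$ on all of $(0,\infty)$, with $h$ an entire function of exponential type.*

Thus a smooth NRMI either ignores the frequencies, given $(n,k)$, or records the exact frequency of every sufficiently abundant species. By (iii), every smooth NRMI with bounded jumps is separating. The proof of (i) shows that each high derivative of $\psi$ has a complex zero shared with no earlier one, in the spirit of the primitive divisors of Zsigmondy (1892). We do not know whether (i) holds without smoothness.

The generalized Dirichlet process has

$$\rho(\mathrm ds)=a\,\frac{e^{-s}(1-e^{-\gamma s})}{s(1-e^{-s})}\,\mathrm ds,\qquad a,\gamma>0.$$

For integer $\gamma$ it superposes gamma processes with rates $1,\dots,\gamma$. It then falls under the exception in (iii) and needs its own argument.

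**Proposition 3.** *Let $\gamma>0$ and $\gamma\ne1$. The generalized Dirichlet process is separating for every $a>0$. Moreover, for all $a$ outside a countable set depending on $\gamma$, the single number $\mathbb P(K_1^{(n)}=1\mid\mathbf n)$ determines $\mathbf n$ among the frequency vectors of total $n$, for every $n$.*

A different choice of rates gives a different answer. Fix $a>0$, $0<l_1<l_2$ and an integer $c\ge1$, and let $V$ have the Beta$(c/2,c/2)$ distribution. We call the NRMI with

$$\rho(\mathrm ds)=\frac as\,\mathbb E\big[e^{-s\{l_1V+l_2(1-V)\}}\big]\,\mathrm ds$$

the *mirror prior of order $c$*. It is smooth and is not of generalized gamma type.

**Proposition 4.** *Under the mirror prior of order $c$, two frequency vectors with the same total are equivalent if and only if they have the same values of*

$$M_r+M_{c-r}\quad(1\le r\le c/2)\qquad\text{and}\qquad M_r\quad(r>c).$$

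Apart from their contribution to $n$, species seen $r$ times and $c-r$ times are therefore interchangeable, and species seen $c$ times are ignored. For $c\ge3$, a sample of $c$ species of frequency $c-1$ is equivalent to one with $c$ singletons and $c-2$ species of frequency $c$. Hence the constant $R$ of proposition 2 cannot be chosen independently of $\rho$. The orders $c=1,2$ are separating. The first of these is the normalized Bessel measure of Argiento *et al.* (2016).

By proposition 2(ii) and example 1, the Dirichlet process is the only smooth NRMI for which the extreme samples $(n)$ and $(1,\dots,1)$ are equivalent for some $n\ge2$. Without smoothness, the answer depends on $n$.

**Proposition 5.** *Let $\tilde P$ range over all homogeneous NRMIs. If $2\le n\le13$, then $(n)\sim(1,\dots,1)$ holds only for the Dirichlet process. For each $n\ge14$, it also holds for some NRMI that is not a Dirichlet process.*

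For this pair, (2) is an Emden–Fowler equation of order $n-1$. Kozlov (1999) proved uniqueness, up to translation, of the decaying solutions of such equations up to order four, and showed that it can fail in high order. Astashova (2013) found non-power solutions in orders 12 to 14 for suitable exponents. The Appendix proves the cases needed here. The polynomial that locates the threshold is the indicial polynomial of random $n$-ary search trees (see Fill & Kapur, 2005).

## 4. Illustration

The first mirror prior that loses information can be checked by hand. Take $c=3$, $l_1=1$ and $l_2=5$. The rates follow a semicircle law and $\rho(\mathrm ds)=as^{-2}e^{-3s}I_1(2s)\,\mathrm ds$, where $I_1$ is the modified Bessel function. If $w\in(0,1)$ solves $w+1/w=u+3$, then

$$\tau_1=aw,\qquad\tau_2=\frac{aw^2}{1-w^2},\qquad\tau_3=\frac{2aw^3}{(1-w^2)^3}.$$

Thus $\tau_1^3\tau_3=2a\tau_2^3$, and $(3,1,1,1)\sim(2,2,2)$. These samples have the same estimated coverage and the same discovery probability at every horizon, although one has three singletons and the other none. Table 1 compares this behaviour with that of other priors.

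**Table 1.** *Minimal sufficient statistic for predicting new species, given $n$*

| Prior | Statistic | An equivalent pair |
|---|---|---|
| Dirichlet | none | $(2)$, $(1,1)$ |
| Generalized gamma, $\sigma>0$ | $k$ | $(3,1)$, $(2,2)$ |
| Mirror, $c=3$ | $M_1+M_2,\ (M_r)_{r>3}$ | $(3,1,1,1)$, $(2,2,2)$ |
| Mirror, $c=4$ | $M_1+M_3,\ M_2,\ (M_r)_{r>4}$ | $(4,1,1)$, $(3,3)$ |
| Mirror, $c=5$ | $M_1+M_4,\ M_2+M_3,\ (M_r)_{r>5}$ | $(4,2,2,2)$, $(3,3,3,1)$ |
| Generalized Dirichlet, $\gamma\ne1$ | $\mathbf n$ | none |
| Smooth with bounded jumps | $\mathbf n$ | none |

Favaro *et al.* (2011) compare the two extreme samples at $n=30$. Proposition 3 shows that their priors with $\gamma=5,10,15$ distinguish every other pair of samples as well. Proposition 5 shows that, at this sample size, the failure to distinguish the two extremes is not confined to the Dirichlet process.

## Appendix

### Proof of proposition 1

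Let $U$ have density proportional to the integrand in (1). This is the latent variable of James *et al.* (2009), and (2) says exactly that its law is the same for $\mathbf n$ and $\mathbf n'$.

Let $b_{s,j}$ be the conditional probability, given $\mathbf n$, that the next $s$ observations all belong to unseen species and comprise exactly $j$ of them. Mark each unseen species independently with probability $z$. Inclusion–exclusion for the event that none of the next $m$ observations is marked gives

$$\mathbb E\big[(1-z)^{K_m^{(n)}}\mid\mathbf n\big]=\sum_{s=0}^m(-1)^s\binom ms\sum_jb_{s,j}z^j.$$

By binomial inversion, the laws of $K_m^{(n)}$, $m\ge1$, and the array $(b_{s,j})$ determine each other.

From (1),

$$(n)_s\,b_{s,j}=\mathbb E\big[B_{s,j}\big(U\tau_1(U),U^2\tau_2(U),\dots\big)\big],$$

where $B_{s,j}$ is the partial Bell polynomial. So the law of $U$ determines the array.

Conversely, $\sum_{r\ge1}u^r\tau_r(u)/r!=\psi(u)$, so the generating function of the Bell polynomials yields

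$$\mathbb E[\psi(U)^j]=j!\sum_s\frac{(n)_s}{s!}\,b_{s,j}.$$

Formula (1) applied to $\rho/2$ gives a probability, whence $\mathbb E[e^{\psi(U)/2}]\le2^k/p(\mathbf n)$. The moments therefore determine the law of $\psi(U)$. Since $\psi$ is strictly increasing, they determine the law of $U$. ∎

### Proof of proposition 2

If $\tilde P$ is separating there is nothing to prove. Suppose that (2) holds with $d\ne0$, and let $N\ge2$ be the largest index with $d_N\ne0$. Put

$$h_j=\frac{h^{(j)}(0)}{j!\,h(0)},\qquad L_r(w)=\frac{w^{\sigma-r}\tau_r(1/w)}{h(0)\Gamma(r-\sigma)}.$$

By Watson's lemma, $L_r$ has, as $w\downarrow0$, the asymptotic expansion

$$\sum_{j\ge0}h_j\,(r-\sigma)_j\,w^j.\tag{3}$$

In particular $L_r(w)\to1$, so (2) forces

$$\sum_r(r-\sigma)d_r=0,\qquad\prod_rL_r^{d_r}=1.\tag{4}$$

*Part (iii).* Both the functions $L_r$ and the series (3) satisfy $wL_r'=(r-\sigma)(L_{r+1}-L_r)$. Eliminate $L_N$ by (4). Then $L=(L_1,\dots,L_{N-1})$ solves a system $wL'=F(L)$ with $F$ holomorphic near $(1,\dots,1)$, and (3) is a formal solution.

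By the Briot–Bouquet theorem, every formal power series solution of such a system converges (Hsieh & Sibuya, 1999, chapter V). Let $\tilde L$ be its sum, and let $\Lambda$ be a local Lipschitz constant of $F$. For small $w_0<w$, Gronwall's inequality gives

$$|L(w)-\tilde L(w)|\le(w/w_0)^\Lambda\,|L(w_0)-\tilde L(w_0)|.$$

The last factor vanishes faster than any power of $w_0$, so $L=\tilde L$.

Convergence of (3) for $r=1$ gives $|h_j|\le CB^j/j!$ for some $B,C>0$. By uniqueness of Laplace transforms, $\rho(\mathrm ds)=s^{-1-\sigma}h(s)\,\mathrm ds$ on $(0,\infty)$, where $h(s)=h(0)\sum_jh_js^j$ is entire of exponential type. This proves (iii). It also shows that every $L_r$ equals its series (3), which converges in the common disc $|w|<1/B$.

*Part (ii).* The first identity follows from (4) and $\sum rd_r=0$. By assumption $h$ is not an exponential, so there is a first index $q\ge2$ with $\beta:=h_q-h_1^q/q!\ne0$. Then

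$$(1-h_1w)^{r-\sigma}L_r(w)=1+\beta\,(r-\sigma)_q\,w^q+O(w^{q+1}).$$

Substitution in (4) gives $\sum_rd_r(r-\sigma)_q=0$.

*Part (i).* By Hadamard's factorization theorem, $h$ has a complex zero. Choose a disc $|s|<S$ that contains a zero and has none on its boundary. The function

$$\Psi(s,\varepsilon)=\sum_{j\ge0}h_js^j\prod_{i=0}^{j-1}(1+i\varepsilon)$$

is jointly holomorphic for $|\varepsilon s|<1/B$, by the bound on $h_j$. It satisfies

$$\Psi(s,0)=h(s)/h(0),\qquad\Psi(s,\varepsilon_r)=L_r(\varepsilon_rs),\quad\text{where }\varepsilon_r=1/(r-\sigma).$$

By Weierstrass preparation and Puiseux's theorem, the zeros of $\Psi(\cdot,\varepsilon)$ in $|s|<S$ are, for small $\varepsilon>0$, finitely many convergent series $s_i(\varepsilon)$ in some power $\varepsilon^{1/\nu}$. As $s_i(0)\ne0$,

$$\frac{\mathrm d}{\mathrm d\varepsilon}\log|\varepsilon s_i(\varepsilon)|=\frac1\varepsilon+O(\varepsilon^{1/\nu-1})>0$$

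for small $\varepsilon$.

Let $\delta_r>0$ be the least modulus of a zero of $L_r$ in $|w|<1/B$, or $1/B$ if there is none. For large $r$ we have $\delta_r=\min_i|\varepsilon_rs_i(\varepsilon_r)|$, which decreases strictly to zero. Hence there is $R$, depending only on $\rho$, such that $\delta_r<\min_{r'<r}\delta_{r'}$ for all $r>R$.

After clearing denominators, (4) holds throughout the disc. Every zero of $L_N$ is therefore a zero of some $L_r$ with $r<N$. Thus $N\le R$. ∎

### Proof of proposition 3

Write $\rho(\mathrm ds)=as^{-1}e^{-s}\{1+g(s)\}\mathrm ds$, where $g(s)=(e^{-s}-e^{-\gamma s})/(1-e^{-s})$. This function is bounded, decays exponentially and has a strict constant sign. Each $\tau_r$ is positive and analytic for $v=u+1>0$, and as $v\downarrow0$,

$$\tau_r=a\Gamma(r)\,v^{-r}\{1+c_rv^r+O(v^{r+1})\},\qquad c_r=\frac1{\Gamma(r)}\int_0^\infty s^{r-1}g(s)\,\mathrm ds\ne0.$$

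An identity (2) extends to $v>0$ by analyticity, and the factors $v^{-r}$ cancel. If $r$ is the smallest index with $d_r\ne0$, the product is proportional to $1+d_rc_rv^r+O(v^{r+1})$, which is not constant. So the prior is separating.

For the second claim, let $\psi$ and $\tau_r$ refer to $a=1$. Put $f(u)=u\tau_1(u)$ and $F_{\mathbf n}=\prod_j\tau_{n_j}$. By (1), the difference of the discovery probabilities after $\mathbf n\ne\mathbf n'$ is a positive multiple of

$$J(a)=\iint\{f(u)-f(v)\}\{F_{\mathbf n}(u)F_{\mathbf n'}(v)-F_{\mathbf n'}(u)F_{\mathbf n}(v)\}(uv)^{n-1}e^{-a\psi(u)-a\psi(v)}\,\mathrm du\,\mathrm dv.$$

This integral converges absolutely and is analytic for $a>0$.

The functions $f$ and $F_{\mathbf n}/F_{\mathbf n'}$ are non-constant and analytic at $0$, hence strictly monotone on some $(0,\delta)$. The integrand has a fixed strict sign on $(0,\delta)^2$, off the diagonal. As $a\to\infty$, this square contributes at least a constant times $e^{-a\psi(\delta)/2}$ in modulus, while the rest is $O(e^{-a\psi(\delta)})$. Thus $J\not\equiv0$, and its zeros are countable. There are countably many pairs $\mathbf n,\mathbf n'$. ∎

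### Proof of proposition 4

For $j\in\mathbb Z$ and $y>0$, let

$$F_j(y)=\mathbb E[(yV+1-V)^{-j}],\qquad\varphi_j(y)=y^{j/2}F_j(y).$$

With $y=(u+l_1)/(u+l_2)$,

$$\tau_r(u)=a\Gamma(r)\{(u+l_1)(u+l_2)\}^{-r/2}\varphi_r(y).$$

By analyticity and $\varphi_r(1)=1$, condition (2) is equivalent to $\prod_r\varphi_r^{d_r}=1$ on $(0,\infty)$.

The substitution $v\mapsto(1-v)/(yv+1-v)$ in the beta integral gives $F_{c-j}=y^{j-c/2}F_j$, a case of Euler's hypergeometric transformation. Therefore

$$\varphi_j=\varphi_{c-j},\qquad\varphi_c=\varphi_0=1,$$

which proves sufficiency.

For necessity, suppose that $\prod_j\varphi_j^{e_j}=1$, the product being over finitely many non-zero integers $j\le c/2$. We must show that all the $e_j$ vanish. As $y\downarrow0$, $F_j$ has a finite positive limit if $j<c/2$. For even $c$, we have $1\le F_{c/2}(y)=O(\log(1/y))$. Hence the powers of $y$ must cancel, and $\prod_jF_j^{e_j}=1$.

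For $j<0$, $F_j$ is a polynomial. For $j>0$,

$$F_j^{(i)}(y)=(-1)^i(j)_i\,\mathbb E[V^i(yV+1-V)^{-j-i}]$$

is bounded as $y\downarrow0$ exactly when $i+j<c/2$. Suppose that the largest $j$ with $e_j\ne0$ is positive, and let $i\ge0$ be least with $i+j\ge c/2$. Then $F_j$ is a product of powers of functions with positive limits and bounded derivatives up to order $i$. This contradicts the unboundedness of $F_j^{(i)}$.

Only negative indices remain. With $x=(y^{1/2}+y^{-1/2})/2$, Laplace's integral for the Gegenbauer polynomials gives

$$\varphi_{-p}=\mathbb E\big[\{x+\sqrt{x^2-1}\,(1-2V)\}^p\big]=C_p^{(c/2)}(x)\big/C_p^{(c/2)}(1).$$

By interlacing, the largest zero of $C_p^{(c/2)}$ is strictly increasing in $p\ge1$. So these polynomials satisfy no multiplicative relation. ∎

### Proof of proposition 5

Put $N=n-1$. After multiplying $\rho$ by a constant, (2) reads $\tau_n=N!\,\tau_1^n$. With $u=e^{-t}$ and $x_r(t)=u^r\tau_r(u)/\Gamma(r)$, this becomes

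$$x_r'=r(x_{r+1}-x_r)\quad(1\le r\le N),\qquad x_{N+1}=x_1^n.\tag{5}$$

The non-negative equilibria are $\mathbf 0$ and $\mathbf 1$. The functions $\tau_1=1/(u+b)$ give the solutions

$$x_r=(1+be^t)^{-r},\qquad b\in\mathbb R.\tag{6}$$

The eigenvalues at $\mathbf 1$ solve $Q(z)=n$, where $Q(z)=\prod_{r=1}^N(1+z/r)$. The only non-negative root is the simple root $z=1$. Write

$$A_N(\omega)=|Q(\mathrm i\omega)|^2=\prod_{r=1}^N\Big(1+\frac{\omega^2}{r^2}\Big),\qquad\phi_N(\omega)=\sum_{r=1}^N\arctan\frac\omega r.$$

In the product $A_N(\omega)/n^2=\prod_{r\le N}(r^2+\omega^2)/(r+1)^2$, the factors exceeding one come first. So if $A_N(\omega)>(N+1)^2$ for some $N$, the same holds for all smaller $N\ge1$.

*The case $n\ge14$.* We have $A_{13}(2.7)<167<14^2$ and $\phi_{13}(2.7)>6.30>2\pi$. For every $N\ge13$, the solution $\omega_1>0$ of $A_N(\omega_1)=n^2$ therefore exceeds $2.7$ and has $\phi_N(\omega_1)>2\pi$. The curve $|Q(z)|=n$ joins $1$ to $\mathrm i\omega_1$ through the open first quadrant, and along it the argument of $Q$ passes through $2\pi$. This gives a non-real eigenvalue with positive real part.

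The unstable manifold of $\mathbf 1$ thus has dimension at least three. It contains a solution, not of the form (6), that tends to $\mathbf 1$ as $t\to-\infty$. Put $f(u)=x_1(-\log u)/u$. On some half-line $[u_0,\infty)$ we have $(-1)^rf^{(r)}>0$ for $r<N$, and $(-1)^Nf^{(N)}=N!f^n$. By Leibniz's rule and induction, $f$ is completely monotone there.

Since $f(u)\sim1/u$, Bernstein's theorem gives $f(u_0+u)=\int_0^\infty se^{-us}\rho(\mathrm ds)$, with $\int s\,\rho(\mathrm ds)<\infty$ and $\rho(0,\infty)=\int_{u_0}^\infty f=\infty$. This $\rho$ satisfies (2) and is not a gamma Lévy measure. By example 1, its NRMI is not Dirichlet.

*The case $n\le13$.* For $n=2$, see example 1. For $n=3$, integrating $\tau_1''=2\tau_1^3$ from infinity gives $\tau_1'=-\tau_1^2$, with the same conclusion.

Let $3\le N\le12$. Since $A_{12}(2.73)>171>13^2$, evaluation of $\phi_N(2.73)$ shows that

$$A_N(\omega)\le n^2\ \Longrightarrow\ \phi_N(\omega)<\begin{cases}5.69,&N\le10,\\5.93,&N=11,\\6.151,&N=12.\end{cases}\tag{7}$$

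An eigenvalue $\xi+\mathrm i\omega$ with $\xi\ge0$ and $\omega>0$ would have $A_N(\omega)\le n^2$ and $\phi_N(\omega)\ge2\pi$, contrary to (7). Hence $\mathbf 1$ is hyperbolic, and its unstable manifold is the curve (6).

The bound $s^{r-1}e^{-us/2}\le Cu^{1-r}$ gives $x_r(t)\le C'x_1(t+\log2)$ for $r\le n$. Taking $r=n$ and iterating shows that $x_1$ is bounded on $(-\infty,0]$. So is every $x_r$, and the limit set $\Omega$ as $t\to-\infty$ is compact and invariant.

The set $\Omega$ omits $\mathbf 0$, which is asymptotically stable in forward time. If a coordinate $x_r$ vanished at a point of $\Omega$, then $x_r'=0$ there, so $x_{r+1}$ and successively all the coordinates would vanish. Thus $\Omega\subset(0,\infty)^N$.

We use the theorem of Mallet-Paret & Smith (1990). Consider a smooth system $x_r'=f_r(x_r,x_{r+1})$, with indices modulo $N$, on a convex open set where no $\partial f_r/\partial x_{r+1}$ vanishes. A compact limit set that contains no equilibrium is a periodic orbit, and the projection onto two consecutive coordinates is injective on any compact limit set. The hypotheses hold for (5) on $(0,\infty)^N$, in either direction of time.

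Lemma 1 below excludes periodic orbits, so $\mathbf 1\in\Omega$. If $\Omega\ne\{\mathbf 1\}$, then $\Omega$ contains another point of the unstable manifold of $\mathbf 1$, by the Butler–McGehee lemma (Smith & Waltman, 1995, chapter 1). By (6), the forward orbit of that point blows up or tends to $\mathbf 0$, which is impossible. Hence $\Omega=\{\mathbf 1\}$, the solution has the form (6), and $\rho$ is a gamma Lévy measure. ∎

### A lemma on periodic solutions

**Lemma 1.** *For $3\le N\le12$, system (5) has no non-constant positive periodic solution.*

*Proof.* Suppose that there is one, with least period $2\pi/\omega$. Put $x=x_1$ and $y=x^n$, so that $Q(\mathrm d/\mathrm dt)x=y$.

*Step 1: shape.* By injectivity of the projection, $(x,x')$ traces a Jordan curve. It crosses vertical lines rightwards above the axis and leftwards below it. Transversal crossings of a Jordan curve alternate in direction along a line, so each regular value in the range of $x$ is taken exactly twice per period. As $x$ is analytic, it has one increasing and one decreasing arc per period. The same holds for $y$.

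*Step 2: an upper bound on $\omega$.* Let $\langle\cdot\rangle$ denote the mean over a period. A positive periodic function $q$ with $\langle q\rangle=1$ satisfies

$$\langle(q'/q)^2\rangle\ge\omega^2\langle(q-1)^2\rangle,$$

a form of an inequality of Exner *et al.* (1999). Indeed, $Z=\sqrt q\,e^{\mathrm i\omega t/2}$ changes sign when $s=\int_0^tq$ increases by $2\pi/\omega$. Fourier expansion gives $\int|\mathrm dZ/\mathrm ds|^2\mathrm ds\ge(\omega^2/4)\int|Z|^2\mathrm ds$, which is the stated inequality.

Apply it to $q_r=x_{r+1}/x_r$. The function $v_r=x_r'/x_r=r(q_r-1)$ has mean zero and is orthogonal to $q_r'/q_r=v_{r+1}-v_r$. Therefore $\langle v_{r+1}^2\rangle\ge(1+\omega^2/r^2)\langle v_r^2\rangle$. Since $v_{N+1}=nv_1$, we obtain

$$A_N(\omega)\le n^2,\tag{8}$$

so (7) applies.

*Step 3: a lower bound on $\omega$.* Let $T=\pi/\omega$ and $D_x(t)=x(t)-x(t+T)$, and define $D_y$ likewise. By step 1, after a shift of time both are positive on $(0,T)$ and vanish at its endpoints. The function $G(s)=Ne^{-s}(1-e^{-s})^{N-1}$ has Laplace transform $1/Q$, so

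$$D_x(t)=\int_0^TH(s)D_y(t-s)\,\mathrm ds,\qquad H(s)=\sum_{j\ge0}(-1)^jG(s+jT).$$

Extended from $[0,T]$ by $H(s+T)=-H(s)$, the function $H$ is of class $C^{N-2}$.

Suppose that $H(0)<0$, and choose $\mu$ so that $g=H'+\mu H$ vanishes at $0$. On $(0,T)$, $g$ is a combination of $e^{-s},\dots,e^{-Ns}$ with at most one zero coefficient. We claim that it has no zero there. Otherwise, apply to $g$ successively $N-2$ of the operators $1+r^{-1}\mathrm d/\mathrm ds$. By Rolle's theorem, each result changes sign at least twice in $[0,T)$, and hence at least three times, by antiperiodicity. But the last result is a combination of two exponentials on $(0,T)$, so it changes sign at most once there and once at $0$.

Since $\int_0^Te^{\mu s}g(s)\,\mathrm ds=-(1+e^{\mu T})H(0)>0$, we have $g>0$ on $(0,T)$. Then $D_x'(T)=\int_0^Tg(s)D_y(T-s)\,\mathrm ds>0$, contradicting the positivity of $D_x$ on $(0,T)$.

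Thus $H(0)=-G(T)+G(2T)-\cdots\ge0$. As $G$ is strictly log-concave, this requires $G(2T)>G(T)$, that is, $T<(N-1)\log(1+e^{-T})$. It follows that

$$\omega>2.5\ \ (N\le6),\qquad\omega>2\ \ (N\le9),\qquad\omega>1.78\ \ (N\le12).$$

Since $A_6(2.5)>64>7^2$, inequality (8) excludes $N\le6$.

*Step 4: numerical bounds.* Put

$$\kappa_j=\{A_N(\omega)/A_N(j\omega)\}^{1/2},\qquad S_p=\sum_{j\ge2}j^p\kappa_j.$$

These quantities decrease in both $N$ and $\omega$. The following are upper bounds.

| $N$ | $\omega$ | $\kappa_2$ | $\kappa_3$ | $\kappa_4$ | $\kappa_5$ | $S_1$ | $S_2$ |
|---|---|---|---|---|---|---|---|
| 7 | 2 | 0.1303 | 0.0223 | 0.0050 | 0.0014 | 0.37 | 0.9 |
| 10 | 1.78 | 0.1344 | 0.0205 | 0.0038 | 0.0009 | 0.37 | 0.9 |
| 11 | 2.54 | 0.0588 | 0.0048 | 0.0006 | 0.0001 | 0.14 | 0.9 |
| 12 | 2.54 | 0.0554 | 0.0042 | 0.0005 | 0.0001 | 0.127 | 0.9 |

For the tails, note that $\frac12\log A_N$ is convex in $\log\omega$, with slope $\sum_r\omega^2/(r^2+\omega^2)$. In each row this slope exceeds $5.9$ at $5\omega$. Hence $\kappa_j\le\kappa_5(5/j)^{5.9}$ for $j\ge5$, and $\sum_{j\ge6}j^p\kappa_j\le5^{p+1}\kappa_5/(4.9-p)$.

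By step 3, $S_1\le0.37$ and $S_2\le0.9$ in all remaining cases.

*Step 5: the phase.* Take Fourier coefficients in $\theta=\omega t$, so that $\hat y_j=Q(\mathrm ij\omega)\hat x_j$. We first show that $|\hat y_j|\le j|\hat y_1|$, following Robertson (1936).

By step 1, after a shift, $(\cos\theta-\cos\beta)\,\mathrm dy/\mathrm d\theta\ge0$ for some $\beta\in(0,\pi)$. Let $p_j$ be the coefficients of this function, and let $c_j=\mathrm ij\hat y_j$. Then $c_{j+1}-2c_j\cos\beta+c_{j-1}=2p_j$ and $|p_j|\le p_0\le|c_1|$. Solving the recursion,

$$c_j=\frac{\sin j\beta}{\sin\beta}\,c_1+2\sum_{l=1}^{j-1}\frac{\sin(j-l)\beta}{\sin\beta}\,p_l,$$

so $|c_j|\le j^2|c_1|$, as required. In particular $\hat x_1\ne0$.

Now shift so that $\hat x_1>0$, and define $\eta\in[0,\pi/2)$ by

$$\sin\eta=\sum_{j\ge2}j|\hat x_j|/\hat x_1\le S_2\le0.9.$$

For $\xi$ strictly between the extremes of $x$, the set $\{x>\xi\}$ is an arc. Its centre $\vartheta$ and half-length $\alpha\in(0,\pi)$ depend continuously on $\xi$. Equality of $x$ at the two ends reads $\sum_{j\ge1}\operatorname{Im}(\hat x_je^{\mathrm ij\vartheta})\sin j\alpha=0$, whence $|\sin\vartheta|\le\sin\eta$.

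By continuity, the centres all lie within $\eta$ of $0$ or all within $\eta$ of $\pi$. The first case holds, because $\hat x_1=\pi^{-1}\int e^{-\mathrm i\vartheta}\sin\alpha\,\mathrm d\xi>0$. From

$$\hat y_j=\frac1{\pi j}\int e^{-\mathrm ij\vartheta}\sin(j\alpha)\,n\xi^{n-1}\,\mathrm d\xi$$

we now obtain $|\arg\hat y_1|\le\eta$ and $|\hat y_j|\le|\hat y_1|/\cos\eta$.

The second bound gives $\sin2\eta\le2S_1\le0.74$. This forces $\eta<\pi/4$, since otherwise $\sin\eta\le0.9$ would give $\sin2\eta>0.78$. The first bound places $\phi_N(\omega)$ within $\eta$ of a multiple of $2\pi$, and that multiple is positive because $\phi_N(\omega)>\pi/4$. Therefore

$$\phi_N(\omega)\ge2\pi-\tfrac12\arcsin(2S_1).\tag{9}$$

With $S_1\le0.37$ this gives $\phi_N(\omega)>5.86$, contradicting (7) for $N\le10$. For $N=11,12$ it gives $\omega>2.54$, because $\phi_{12}(2.54)<5.86$. The last two rows of the table and (9) then give $\phi_{11}(\omega)>6.14$ and $\phi_{12}(\omega)>6.154$, respectively. Both contradict (7). ∎
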